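# A worst-case barrier to low-rank CG acceleration for three-term matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank variants of the CG method often pass through iterates whose ranks far exceed the rank of the solution. We show that, for equations with three terms and in the worst case, this growth can only be traded for more iterations. Our cost model counts products, shifted solves and matrix function evaluations with real linear combinations of the coefficient matrices, each applied to one vector. We construct symmetric positive definite equations $A_1XB_1+A_2XB_2+A_3XB_3=C$ with condition number at most $\kappa$, a right-hand side of rank one and a solution of rank $O(\log^2\kappa)$. On these equations, every randomized algorithm needs $\Omega(\kappa/\log^6\kappa)$ operations to reach relative Frobenius error $1/2$. Up to logarithmic factors, this matches a known greedy method and is the square of the classical CG iteration bound. The construction also yields Lyapunov equations that depend affinely on $p$ parameters, have condition number $O(2^{p/2}p^6)$ and have a nearly rank-one solution tensor on $2^p$ samples, but require $\Omega(2^p/p^2)$ operations.

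## 1. Introduction

Consider a linear matrix equation

$$\mathcal A(X):=A_1XB_1+\cdots+A_qXB_q=C \tag{1.1}$$

with real symmetric coefficients $A_i,B_i$ and a right-hand side of low rank. We assume throughout that the operator $\mathcal A$ is positive definite, with condition number at most $\kappa$. Such equations arise from parameter-dependent linear systems [15] and from bilinear control systems [4]. Symmetric Lyapunov equations correspond to $q=2$.

If $X$ has low numerical rank, it is natural to run the conjugate gradient (CG) method on factored matrices and to truncate the iterates. One hopes for about $\sqrt\kappa$ iterations, each at a cost proportional to the rank of $X$. Kressner, Plešinger and Tobler [13] developed this approach for Lyapunov equations with and without parameters. They observed that the ranks can grow strongly before they settle, identified this as a likely bottleneck for harder problems, and proposed better preconditioners as the remedy.

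The phenomenon has since been studied by Simoncini and Hao [21] and by Lungová and Plešinger [16]. Recent solvers based on subspace recurrences [18] and Riemannian optimization [5] aim to improve on truncated CG. Rank bounds for all iterates are available for soft thresholding [2] and for greedy methods [1, 19], but their guaranteed convergence rates are those of unaccelerated iterations. This leaves the question whether any method can combine the CG rate with ranks comparable to that of the solution.

We show that for $q=3$ the answer is negative in the worst case. The result applies to all algorithms that access the coefficients through products, shifted solves and matrix functions of real linear combinations. We call these operations *queries*. Table 1.1 summarizes the situation.

TABLE 1.1. *Worst-case number of queries for a rank-one right-hand side and relative Frobenius error $1/2$. A tilde hides powers of $\log\kappa$.*

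| Equation | Products only | All queries |
|---|---|---|
| Lyapunov, with known spectral interval [3, 20] | $\widetilde O(\sqrt\kappa)$ | $O(\log\kappa)$ |
| Three terms, $\operatorname{rank}X=O(\log^2\kappa)$ | $\widetilde\Theta(\kappa)$ | $\widetilde\Theta(\kappa)$ |

The lower bound in the second row is our main result. The strongest earlier lower bound that we know of is inherited from ordinary linear systems, which require $\Omega(\sqrt\kappa\log(1/\varepsilon))$ products for accuracy $\varepsilon$ [7]; see also [6]. That bound is compatible with low-rank CG working as hoped, and it disappears once solves are allowed. Meyer, Swartworth and Woodruff [17] prove lower bounds for Kronecker-structured queries, but for different tasks, such as estimating traces and norms.

In Section 2, we define the cost model and recall the upper bounds.

In Section 3, we analyze a search problem. A long product of orthogonal matrices depends on $p$ binary parameters and fixes a given vector for exactly one parameter sample. We prove that finding this sample takes $\Omega(2^p)$ products.

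In Section 4, the search problem is embedded in a parameter-dependent Lyapunov equation of the form treated in [13, Sec. 4]. For these ill-conditioned equations, treating all samples at once saves at most a factor polynomial in $p$, although the solution tensor is nearly of rank one.

In Section 5, we couple the samples so that the solution has exactly low rank, and reduce the resulting operator to three terms. This gives the main result, Theorem 5.4, and its consequence for rank growth, Corollary 5.5.

REMARK 1.1. *All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor.*

## 2. Queries and upper bounds

### 2.1. The cost model

A *query* consists of a vector $x$, real numbers $c_i$ and a scalar function $f$. It returns

$$f\Big(\sum_i c_iA_i\Big)x\qquad\text{or}\qquad f\Big(\sum_i c_iB_i\Big)x. \tag{2.1}$$

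We call it a *product* if $f(\lambda)=\lambda$. An algorithm is given the right-hand side. It may choose its queries adaptively and at random, and it may perform arbitrary Borel measurable computations in exact arithmetic between them. Only queries are counted.

Applying $\mathcal A$ to a factored matrix of rank $R$ costs $2qR$ products. Sums, inner products and truncations are free. An ADI step with a real shift, built from any two linear combinations of the coefficients, costs $O(R)$ queries. Exponentials and sign function iterates of a linear combination are also of the form (2.1). Methods that inspect individual matrix entries, such as incomplete factorizations, are not covered.

### 2.2. Lyapunov equations

Let $AX+XA=bb^T$, where the spectrum of $A$ lies in a known interval $[\mu,\kappa\mu]$. With $k$ optimally shifted solves, ADI attains relative Frobenius error at most $4\exp(-\pi^2k/\log(4\kappa))$; see [3]. Galerkin projection onto a Krylov subspace attains relative error $\varepsilon$ with $O(\sqrt\kappa\log(\kappa/\varepsilon))$ products [20].

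### 2.3. Any number of terms

Algorithm 1 is a greedy Galerkin method of the kind studied in [1, 14, 19]. Its analysis is essentially known from [1, 19]. We include it to show that our lower bound has the right exponent.

**Algorithm 1** Greedy Galerkin method for (1.1).

1. Set $\mathcal U=\{0\}$, $\mathcal V=\{0\}$, $X_0=0$ and $k=0$.
2. Compute dominant left and right singular vectors $u,v$ of $R_k=C-\mathcal A(X_k)$.
3. Add $u$ to $\mathcal U$ and $v$ to $\mathcal V$. Query $A_iu$ and $B_iv$ for all $i$.
4. Let $X_{k+1}$ be the Galerkin solution with column space in $\mathcal U$ and row space in $\mathcal V$. Increase $k$ and return to line 2.

LEMMA 2.1. *If $\operatorname{rank}X\le r$ and $0<\varepsilon\le1/2$, then Algorithm 1 attains relative Frobenius error $\varepsilon$ with $O(qr\kappa\log(\kappa/\varepsilon))$ products.*

*Proof.* Lines 2 and 4 need only the products from line 3. Let $E_k=X-X_k$, and let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\mathcal A$. With the orthogonal projectors $P_{\mathcal U},P_{\mathcal V}$ belonging to $X_k$, the matrix $X-P_{\mathcal U}XP_{\mathcal V}$ has rank at most $2r$ and Frobenius norm at most $\|E_k\|_F$. By Galerkin orthogonality, the energy norm satisfies

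$$\|E_k\|_{\mathcal A}^2=\langle R_k,X-P_{\mathcal U}XP_{\mathcal V}\rangle\le\|R_k\|\sqrt{2r/\lambda_{\min}}\,\|E_k\|_{\mathcal A}.$$

A line search along $uv^T$ decreases $\|E_k\|_{\mathcal A}^2$ by at least $\|R_k\|^2/\lambda_{\max}$. Hence $\|E_{k+1}\|_{\mathcal A}^2\le(1-\frac1{2r\kappa})\|E_k\|_{\mathcal A}^2$. Passing to the Frobenius norm costs a factor $\sqrt\kappa$. □

## 3. A hidden parameter sample

For a large integer $p$, set

$$N=2^p,\qquad n=N^6,\qquad d=72p,\qquad T=\lfloor10^{-5}N\rfloor,$$

and fix a unit vector $v\in\mathbb R^n$. For $\ell=1,\dots,p$ and $w\in\{0,1\}^p$, define

$$Y_\ell=I_{2^{\ell-1}}\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix}\otimes I_{n/2^\ell},\qquad U_w=Y_1^{w_1}\cdots Y_p^{w_p}.$$

The $Y_\ell$ are commuting, orthogonal and skew-symmetric. For $w\ne w'$, both $U_w^TU_{w'}$ and $U_wU_{w'}^T$ have trace zero.

Given a tuple $J=(J_1,\dots,J_d)$ of orthogonal $n\times n$ matrices, put

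$$W_w=(J_dU_w)\cdots(J_2U_w)(J_1U_w).$$

We call $J$ *admissible*, with *hidden sample* $w^*$, if

$$W_{w^*}v=v,\qquad |v^TW_wv|\le\tfrac12\quad\text{for all }w\ne w^*. \tag{3.1}$$

THEOREM 3.1. *Let $p$ be sufficiently large. Consider a randomized algorithm that, for each $i$, computes at most $T$ products with $J_i$ or $J_i^T$, and then outputs a sample. There is an admissible $J$ for which it outputs the hidden sample with probability less than $1/4$.*

The difficulty is that a query vector can combine information from many samples. We will show that, for most samples, the information carried through the whole product is too small to be detected.

### 3.1. Transcripts

Let $\mathbb P$ be the probability measure under which $J_1,\dots,J_d$ are independent and Haar distributed, and the algorithm uses an independent uniform seed in $[0,1]$.

Each product reveals a pair $(x,y)$ with $J_ix=y$. We call it *forward* if the algorithm chose $x$, and *backward* if it chose $y$. By orthogonalizing the queries, dropping redundant ones and adding further ones, we may assume that exactly $T$ pairs are revealed for each $i$, with orthonormal $x$'s and orthonormal $y$'s. The *transcript* $\tau$ consists of the seed and the list of all pairs, with their indices and directions. It takes values in a compact metric space and determines the output.

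We use the standard invariance property of Haar measure, applied inductively to the products; compare [7, Thm. 3.1]. Conditionally on the past, the $J_i$ are independent, and each is uniformly distributed among the orthogonal matrices consistent with its pairs. In particular, every response is uniform on the unit sphere of a subspace of codimension at most $T$.

The known part of $J_i$ is the partial isometry

$$K_i=\sum yx^T=K_i^{\rm f}+K_i^{\rm b},$$

where the two summands collect the forward and backward pairs. This splitting plays the role of the row and column decomposition for free generators in [11].

We also need a moment bound. Let $O$ be orthogonal with trace zero, and let $y$ be uniform on the unit sphere of a subspace of dimension $n'\ge n-T$. The symmetric part $\bar O$ of the compression of $O$ to this subspace satisfies $|\operatorname{tr}\bar O|\le T$ and $\|\bar O\|_F^2\le n'$. Since $T^2\le n'$,

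$$\mathbb E\,(y^TOy)^2=\frac{(\operatorname{tr}\bar O)^2+2\|\bar O\|_F^2}{n'(n'+2)}\le\frac3{n-T}. \tag{3.2}$$

### 3.2. Contraction of the known part

For a sample $w$, write $L_i=K_iU_w$. Divide $1,\dots,d$ into four consecutive quarters of length $18p$. We call $\tau$ *good for $w$* if, in each quarter, the product of the $L_i$ in decreasing order of $i$ has norm at most $1/n$.

LEMMA 3.2. *If $w$ is uniform and independent of $\tau$, then $\tau$ is good for $w$ with probability at least $0.92$.*

*Proof.* Fix $1<i<d$. Let $\Gamma$ be the Gram matrix of the at most $NT$ unit vectors $U_wy$, where $w$ runs over all samples and $y$ over the forward responses of $J_i$.

An entry involving two different responses has second moment at most $1/(n-T)$, by conditioning on the past of the later one. An off-diagonal entry involving a single response is covered by (3.2). Thus

$$\mathbb E\|\Gamma-I\|_F^2\le\frac{3(NT)^2}{n-T}\le1,$$

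and so $\mathbb E\|\Gamma\|\le2$. Moreover,

$$\sum_w\|K_{i+1}U_wK_i^{\rm f}\|_F^2=\sum_{w,y}\|K_{i+1}U_wy\|^2\le\|K_{i+1}\|_F^2\|\Gamma\|=T\|\Gamma\|.$$

The same argument, applied to the vectors $U_w^Tx$ for the backward responses $x$, gives $\mathbb E\sum_w\|K_i^{\rm b}U_wK_{i-1}\|_F^2\le2T$. Since

$$\|L_{i+1}L_iL_{i-1}\|\le\|K_{i+1}U_wK_i^{\rm f}\|+\|K_i^{\rm b}U_wK_{i-1}\|,$$

averaging over $w$ and $\tau$ yields

$$\mathbb E\|L_{i+1}L_iL_{i-1}\|\le2\sqrt{2T/N}<0.01.$$

Each quarter consists of $6p$ consecutive triples. By Markov's inequality, the arithmetic mean of their norms exceeds $1/2$ with probability at most $0.02$. If it does not, the product of their norms is at most $2^{-6p}=1/n$. A union bound over the quarters completes the proof. □

### 3.3. Mixing of the unknown part

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^n$, and let $\sigma_\eta=\sigma\{z:\|z-v\|\le\eta\}$.

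We use two bounds on the total variation distance $d_{\rm TV}$. Diaconis and Freedman [8] proved that, for $T\le n'-4$, the first $T$ coordinates of a uniform unit vector in $\mathbb R^{n'}$ have distance at most

$$2(T+3)/(n'-T-3) \tag{3.3}$$

from the normal distribution $\mathcal N(0,I_T/n')$. In addition,

$$d_{\rm TV}\big(\mathcal N(z,\Sigma),\mathcal N(0,I)\big)=O(\|z\|+\|\Sigma-I\|_F). \tag{3.4}$$

This follows from Pinsker's inequality if $\|\Sigma-I\|_F\le1/2$, and is trivial otherwise.

LEMMA 3.3. *Let $p$ be sufficiently large and let $\tau$ be good for $w$. Then, for every $\eta>0$,*

$$\mathbb P\big(\|W_wv-v\|\le\eta\mid\tau\big)\ge0.9\,\sigma_\eta.$$

*Proof.* We condition on $\tau$ throughout. Put $a=d/4$ and $h=d/2$, and define $f_0=v$ and $f_i=J_iU_wf_{i-1}$. We first show that $f_h$ is almost uniform.

Let $P_i=L_iL_i^T$, an orthogonal projector of rank $T$, and let $\zeta_i=P_if_i=L_if_{i-1}$. The sequence $f_i$ can be generated by

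$$f_i=\zeta_i+\rho_i\theta_i,\qquad \zeta_{i+1}=L_{i+1}(\zeta_i+\rho_i\theta_i),\qquad\rho_i=\sqrt{1-\|\zeta_i\|^2}, \tag{3.5}$$

where the $\theta_i$ are independent uniform unit vectors in $\ker P_i$. Hence

$$\zeta_i=L_i\cdots L_1v+\sum_{s=1}^{i-1}\rho_sL_i\cdots L_{s+1}\theta_s.$$

The terms of the sum are martingale differences, each with second moment at most $T/(n-T)$. The bound for the first quarter therefore gives

$$\mathbb E\|\zeta_i\|^2=O(dT/n),\qquad a\le i\le h. \tag{3.6}$$

We compare (3.5) with the Gaussian recursion

$$\widetilde\zeta_a=\zeta_a,\qquad\widetilde\zeta_{i+1}=L_{i+1}(\widetilde\zeta_i+\gamma_i),$$

where the $\gamma_i\sim\mathcal N(0,(I-P_i)/n)$ are independent. The restriction of $L_{i+1}$ to $\ker P_i$ depends on at most $T$ orthonormal coordinates. By (3.3) and (3.4), the two transition laws from a common state $\zeta$ have distance

$$O\big(T/n+\sqrt T(\|\zeta\|^2+T/n)\big).$$

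Coupling them step by step and using (3.6), we obtain $d_{\rm TV}(\zeta_h,\widetilde\zeta_h)=O(d^2T^{3/2}/n)$.

Let $L=L_h\cdots L_{a+1}$. By induction on the recursion, the law of $\widetilde\zeta_h$ given $\zeta_a$ is

$$\mathcal N\big(L\zeta_a,\ (P_h-LP_aL^T)/n\big).$$

The bound for the second quarter gives $\|L\|\le1/n$. By (3.4), this law has distance $O(n^{-1/2})$ from $\mathcal N(0,P_h/n)$. By (3.3), the latter has distance $O(T/n)$ from the law of $P_hz$ with $z\sim\sigma$. Both $f_h$ and $z$ are obtained from their projections by adding a uniform vector of the required length in $\ker P_h$. Consequently $d_{\rm TV}(f_h,\sigma)\le0.05$ for large $p$.

The same argument, applied to the transposed factors and the last two quarters, shows that

$$g_h=(J_{h+1}U_w)^T\cdots(J_dU_w)^Tv$$

satisfies $d_{\rm TV}(g_h,\sigma)\le0.05$. The vectors $f_h$ and $g_h$ are independent, and $\|W_wv-v\|=\|f_h-g_h\|$.

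Their laws dominate measures $\varphi\,d\sigma$ and $\psi\,d\sigma$ of mass at least $0.95$, with $0\le\varphi,\psi\le1$. Since $\varphi(z)\psi(z')\ge\varphi(z)+\psi(z')-1$, the probability in question is at least

$$\iint_{\|z-z'\|\le\eta}\big(\varphi(z)+\psi(z')-1\big)\,d\sigma(z)\,d\sigma(z')\ge0.9\,\sigma_\eta.\qquad\square$$

### 3.4. Proof of Theorem 3.1

By Lemma 3.2 and averaging, there is a sample $w$ for which

$$\mathcal B=\{\tau:\ \tau\text{ is good for }w\text{ and the output is not }w\}$$

has probability at least $0.92-1/N\ge0.9$. We will make $w$ the hidden sample. The event $W_wv=v$ has probability zero, so we condition on it through a limit.

Let $\mathcal E_\eta=\{\|W_wv-v\|\le\eta\}$, and let $\pi_\eta$ be the law of $J$ given $\mathcal E_\eta$. This event has probability $\sigma_\eta$ for every value of $J_1,\dots,J_{d-1}$. These $d-1$ matrices therefore remain independent and Haar distributed under $\pi_\eta$.

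Define a measure on pairs $(\tau,J)$ by

$$d\nu_\eta=0.9\,\frac{\mathbf 1_{\mathcal B}(\tau)\,\mathbf 1_{\mathcal E_\eta}(J)}{\mathbb P(\mathcal E_\eta\mid\tau)}\,d\mathbb P.$$

Its transcript marginal is $0.9\,\mathbb P|_{\mathcal B}$, which does not depend on $\eta$ and has mass at least $0.81$. By Lemma 3.3, $\nu_\eta\le\mathbb P(\,\cdot\mid\mathcal E_\eta)$. Its marginal on the seed and $J$ is thus at most $\mathrm{Leb}\otimes\pi_\eta$, where $\mathrm{Leb}$ is the law of the seed.

By compactness, $\nu_\eta\to\nu$ and $\pi_\eta\to\pi$ weakly along a sequence $\eta\to0$. The limit $\nu$ has the same transcript marginal, and its marginal on the seed and $J$ is at most $\mathrm{Leb}\otimes\pi$. It is supported on the closed set where $J$ is consistent with all pairs in $\tau$.

The transcript marginal shows that, for $\nu$-almost every $(\tau,J)$, each query in $\tau$ is the one prescribed by the algorithm. Consistency then shows that running the algorithm on $J$ with the given seed produces $\tau$. Hence, for $J\sim\pi$, the output differs from $w$ with probability at least $0.81$.

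It remains to check admissibility. Under $\pi$, we have $W_wv=v$ almost surely, and $J_1,\dots,J_{d-1}$ are independent and Haar distributed. For $w'\ne w$,

$$v^TW_{w'}v=(W_wv)^TW_{w'}v=(J_{d-1}u)^TU_w^TU_{w'}(J_{d-1}u'),$$

where the unit vectors $u,u'$ depend only on $J_1,\dots,J_{d-2}$. Split $u'$ into components parallel and orthogonal to $u$. By (3.2), the second moment of the last expression is at most $3/(n-T)+1/(n-1)$. A union bound shows that (3.1) holds with $w^*=w$, except with probability $O(N/n)$.

Thus, with probability greater than $3/4$, the tuple $J\sim\pi$ is admissible and the output is wrong. Some admissible $J$ therefore has failure probability greater than $3/4$. □

## 4. Several parameters

We now consider

$$A(\alpha)X(\alpha)+X(\alpha)A(\alpha)=bb^T,\qquad A(\alpha)=A_0+\sum_{\ell=1}^p\alpha_\ell A_\ell, \tag{4.1}$$

and collect the solutions for $\alpha\in\{0,1\}^p$ in a tensor $\mathcal X$ of order $p+2$. Queries refer to real linear combinations of $A_0,\dots,A_p$.

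### 4.1. Unrolling the product

We turn $W_w$ into a linear system with one block for each factor. This device is familiar from quantum complexity; see, e.g., [12].

Let $m=dp=72p^2$, and extend $Y_t$, $w_t$ and $\alpha_t$ periodically in $t$, with period $p$. For $t=1,\dots,m$, put

$$M_{t,0}=\begin{cases}J_{t/p}&\text{if }p\text{ divides }t,\\ I&\text{otherwise,}\end{cases}\qquad M_{t,1}=M_{t,0}Y_t.$$

Then $W_w=M_{m,w_m}\cdots M_{1,w_1}$. Since $Y_t$ is orthogonal and skew-symmetric,

$$(\gamma M_{t,0}+\gamma'M_{t,1})^T(\gamma M_{t,0}+\gamma'M_{t,1})=(\gamma^2+\gamma'^2)I,\qquad\gamma,\gamma'\in\mathbb R. \tag{4.2}$$

Let $\bar n=(m+1)n$, and define the block vectors $b=(v,0,\dots,0)$ and $b'=(0,\dots,0,v)$ in $\mathbb R^{\bar n}$.

LEMMA 4.1. *Let $u,u'$ be unit vectors and $\|V_t\|\le1$. For vectors $x_0,\dots,x_m$, put*

$$\rho=\|x_0-uu'^Tx_m\|+\sum_{t=1}^m\|x_t-V_tx_{t-1}\|.$$

*Then $\|x_t\|\le\min\{\|x_0\|,|u'^Tx_m|\}+\rho$ for all $t$. If $|u'^TV_m\cdots V_1u|\le1/2$, then $\|x_t\|\le3\rho$ for all $t$.*

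*Proof.* Let $a=u'^Tx_m$. By telescoping, both $x_t-V_t\cdots V_1x_0$ and $x_t-aV_t\cdots V_1u$ have norm at most $\rho$. This proves the first claim. Under the additional assumption, taking $t=m$ and the inner product with $u'$ gives $|a|\le|a|/2+\rho$. □

The next lemma will reduce all queries to products. Its second part is the perturbation argument behind [9].

LEMMA 4.2.

(a) *Let a symmetric block tridiagonal matrix have diagonal blocks $a_tI_n$ and subdiagonal blocks $e_tO_t$, with real $a_t,e_t$ and orthogonal $O_t$. Then it is orthogonally similar to $\Delta\otimes I_n$, where $\Delta$ is the symmetric tridiagonal matrix with entries $a_t,e_t$.*

(b) *Let $A,E$ be symmetric, where $A$ has at most $k$ distinct eigenvalues and $\operatorname{rank}E\le s$. Then $f(A+E)x$ can be computed with at most $(s+1)k$ products with $A+E$.*

*Proof.* For (a), transform with $\operatorname{diag}(I,O_1,O_2O_1,\dots)$. For (b), the smallest $A$-invariant subspace containing $x$ and the range of $E$ has dimension at most $(s+1)k$. It is also invariant under $A+E$. The Lanczos process for $A+E$ and $x$ therefore terminates within this many steps, and then yields $f(A+E)x$ exactly. □

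### 4.2. The lower bound

THEOREM 4.3. *Let $p$ be sufficiently large and $0<\varepsilon\le1/10$. There is a family of equations (4.1), with a common right-hand side, that has the following properties.*

1. *The $A_\ell$ are symmetric, and $\mu I\preceq A(\alpha)\preceq5I$ on $[0,1]^p$, where $1/\mu=O(2^{p/2}p^6/\varepsilon)$.*
2. *The tensor $\mathcal X$ is within distance $\varepsilon\|\mathcal X\|_F$ of a tensor of rank one.*
3. *Suppose that an algorithm, on every member of the family, makes at most $k$ queries and attains $\|\widetilde{\mathcal X}-\mathcal X\|_F\le\frac12\|\mathcal X\|_F$ with probability at least $1/2$. Then $k=\Omega(2^p/p^2)$.*

*Proof.* For admissible $J$, define the symmetric matrix $\widehat A(\alpha)$ on $\mathbb R^{\bar n}$ by

$$\begin{aligned}x^T\widehat A(\alpha)x={}&\|x_0-vv^Tx_m\|^2+\sum_{t=1}^m(1-\alpha_t)\|x_t-M_{t,0}x_{t-1}\|^2\\&+\sum_{t=1}^m\alpha_t\|x_t-M_{t,1}x_{t-1}\|^2.\end{aligned}$$

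It is affine in $\alpha$ and satisfies $0\preceq\widehat A(\alpha)\preceq4I$ on $[0,1]^p$. The first property holds for

$$A(\alpha)=\widehat A(\alpha)+\mu I,\qquad\mu=\frac{\varepsilon}{18(m+1)^3\sqrt N}.$$

For $w\ne w^*$, Lemma 4.1 and the Cauchy–Schwarz inequality give $\widehat A(w)\succeq I/(9(m+1)^2)$. Hence $\|X(w)\|_F\le\frac92(m+1)^2$.

The kernel of $\widehat A(w^*)$ contains the unit vector $z$ with blocks

$$z_t=(m+1)^{-1/2}M_{t,w_t^*}\cdots M_{1,w_1^*}v.$$

Lemma 4.1, applied on the hyperplane $v^Tx_m=0$, shows that the second smallest eigenvalue is at least $(m+1)^{-2}$. Solving (4.1) in an eigenbasis gives

$$\Big\|X(w^*)-\frac{zz^T}{2\mu(m+1)}\Big\|_F\le(m+1)^2.$$

Let $\mathcal X_1$ have the slice $zz^T/(2\mu(m+1))$ at $w^*$ and zero slices elsewhere. This tensor has rank one, and

$$\|\mathcal X-\mathcal X_1\|_F\le\tfrac92(m+1)^2\sqrt N=\tfrac\varepsilon2\|\mathcal X_1\|_F\le\varepsilon\|\mathcal X\|_F.$$

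This proves the second property.

An approximation with relative error $1/2$ satisfies $\|\widetilde{\mathcal X}-\mathcal X_1\|_F<\|\mathcal X_1\|_F/\sqrt2$. The norms of any two slices of this difference then sum to less than $\|\mathcal X_1\|_F$. Thus the largest slice of $\widetilde{\mathcal X}$ identifies $w^*$.

By (4.2), every real linear combination of $A_0,\dots,A_p$ has the form in Lemma 4.2(a), up to a symmetric perturbation with range in $\operatorname{span}\{b,b'\}$. By Lemma 4.2(b), a query can be simulated with $3(m+1)$ products with this combination. Each of these needs one product with each $J_i$ and each $J_i^T$.

The simulation also works for tuples that are not admissible. On those, we replace undefined function values by zero and stop after $k$ queries. Theorem 3.1 now gives $6(m+1)k>T$. □

For comparison, solving all $2^p$ equations separately by ADI takes $O(2^p(p+\log(1/\varepsilon)))$ queries.

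## 5. Three terms

### 5.1. Coupling the samples

Let $J$ be admissible. On $\mathbb R^{\bar n}$, let $S_3$ and $S_4$ be the block matrices whose only nonzero blocks are $M_{t,0}$ and $M_{t,1}$, respectively, in the positions $(t,t-1)$. Put $S_5=bb'^T$ and $S_2=0$. All four matrices have norm at most one.

Let $Z$ be a matrix with columns $z_{w,t}\in\mathbb R^{\bar n}$, for $w\in\{0,1\}^p$ and $0\le t\le m$. Define $\mathcal G(Z)$ to be the matrix with columns

$$z_{w,0}-S_5z_{w,m},\qquad z_{w,t}-S_{3+w_t}z_{w,t-1}\quad(1\le t\le m), \tag{5.1}$$

for all $w$, followed by one last column $N^{-1/2}\sum_wz_{w,0}$. Then

$$\mathcal G(Z)=Z\Theta_2+\sum_{j=3}^5S_jZ\Theta_j,$$

where the $\Theta_j$ do not depend on $J$ and have norm at most $\sqrt2$. Let $C_0=[0,\dots,0,b]$.

LEMMA 5.1. *The equation $\mathcal G(Z)=C_0$ has a solution $Z^*$ whose only nonzero columns are the $m+1$ columns belonging to $w^*$. Moreover, for all $Z$,*

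$$\|Z\|_F\le6(m+1)\sqrt N\,\|\mathcal G(Z)\|_F.$$

*Proof.* Take $z_{w^*,t}=\sqrt N\,S_{3+w_t^*}\cdots S_{3+w_1^*}b$, and set all other columns to zero. By (3.1), $z_{w^*,m}=\sqrt N\,b'$, so this is a solution.

For arbitrary $Z$, let $g=\|\mathcal G(Z)\|_F$, and let $\rho_w$ be the sum of the norms of the vectors (5.1). Then $\sum_w\rho_w^2\le(m+1)g^2$. Since $b'^TS_{3+w_m}\cdots S_{3+w_1}b=v^TW_wv$, Lemma 4.1 gives $\|z_{w,t}\|\le3\rho_w$ for $w\ne w^*$. Together with the last column of $\mathcal G(Z)$, it also gives

$$\|z_{w^*,t}\|\le\sqrt N\,g+3\sum_{w\ne w^*}\rho_w+\rho_{w^*}\le5\sqrt{N(m+1)}\,g.$$

Summing the squares yields $\|Z\|_F^2\le(9+25N)(m+1)^2g^2$. □

### 5.2. A pencil of three matrices

The normal equations of $\mathcal G(Z)=C_0$ have more than three terms. To reduce their number, we encode the $S_j$ in a configuration of subspaces, a classical device in the study of subspace systems [10]. The additional requirement here is that these subspaces be kernels of positive semidefinite matrices from a single three-dimensional space.

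For $y=(y_0,\dots,y_5)\in(\mathbb R^{\bar n})^6$ and constants $\beta,\delta>0$, define

$$Fy=\big(y_i+(i-1)y_0-iy_1-\delta S_iy_0\big)_{i=2,\dots,5},\qquad Q=F^TF,$$

$$D=\operatorname{diag}(0,1,2,3,4,5)\otimes I,\qquad\Lambda=\operatorname{diag}(1,-1,0,0,0,0)\otimes I.$$

The three symmetric matrices $A_1,A_2,A_3$ are given by

$$G(s):=(sI-D)Q(sI-D)+\beta\Lambda(sI-D)=A_1+sA_2+s^2A_3. \tag{5.2}$$

In particular, $A_3=Q$.

LEMMA 5.2. *There are absolute constants $\beta,\delta,c>0$ such that, for $j=0,\dots,5$, the matrix $G(j)$ vanishes on vectors supported in block $j$, and*

$$y^TG(j)y\ge c\sum_{i\ne j}\|y_i\|^2\qquad\text{for all }y.$$

*Proof.* The first claim follows from (5.2). Put $u=(jI-D)y$, so that $u_j=0$ and $\|u\|^2\ge\sum_{i\ne j}\|y_i\|^2$. With $(\lambda_0,\dots,\lambda_5)=(1,-1,0,0,0,0)$, we have

$$y^TG(j)y=\|Fu\|^2+\beta\psi_j(u),\qquad\psi_j(u)=\sum_{i\ne j}\frac{\lambda_i\|u_i\|^2}{j-i}.$$

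First let $\delta=0$. Then $Fu=0$ means that $u_i$ is affine in $i$. Together with $u_j=0$, this gives $u_i=(i-j)x$ for some $x$, and therefore

$$\psi_j(u)=\sum_i\lambda_i(j-i)\|x\|^2=\|x\|^2.$$

Thus, on the subspace $u_j=0$, the form $\psi_j$ is positive definite on the kernel of the semidefinite form $\|Fu\|^2$. It follows that $\|Fu\|^2+\beta\psi_j(u)$ is positive definite on this subspace for all small $\beta>0$.

For $\delta=0$, these six forms are fixed $5\times5$ matrices tensored with the identity. We may therefore choose $\beta$ and a positive lower bound as absolute constants. Since $\|S_i\|\le1$, a small $\delta>0$ changes $Q$ by $O(\delta)$. A sufficiently small absolute $\delta$ preserves half of the lower bound. □

We fix these constants from now on.

LEMMA 5.3. *For every tuple $J$ of orthogonal matrices, a product with a real linear combination of $A_1,A_2,A_3$ needs $O(1)$ products with each $J_i$ and $J_i^T$. A general query needs $O(m)$ such products.*

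*Proof.* The first claim follows from the definition of $F$. For the second, let $A$ be a real linear combination. Replacing $S_5$ by zero changes $F$ by a matrix of rank one, and $Q$ by a symmetric matrix whose range $\mathcal R$ has dimension at most two. The change in $A$ has range in $\mathcal R+D\mathcal R$, and thus rank at most four. By Lemma 4.2(b), it suffices to show that $A$ has $O(m)$ distinct eigenvalues when $S_5=0$.

Let $\Pi$ be the orthogonal projector onto the blocks $0,\dots,m-1$ of $\mathbb R^{\bar n}$. By (4.2),

$$S_3^TS_3=S_4^TS_4=\Pi,\qquad S_3^TS_4+S_4^TS_3=0. \tag{5.3}$$

Each of the $6\times6$ blocks of $A$ is a scalar multiple of the corresponding block of $Q$, plus a multiple of the identity. The $S_i$ occur only in block column $0$ of $F$. Hence

$$A=\begin{bmatrix}A_{00}&V^T\\V&\Sigma\otimes I\end{bmatrix},\qquad V=a\otimes I+a_3\otimes S_3+a_4\otimes S_4,$$

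where $\Sigma\in\mathbb R^{5\times5}$ is symmetric, $a,a_3,a_4\in\mathbb R^5$, and $A_{00}$ belongs to

$$\mathcal W=\operatorname{span}\{I,\ \Pi,\ S_3+S_3^T,\ S_4+S_4^T\}.$$

Let $\chi(\lambda)=\det(\Sigma-\lambda I)$. For real $\lambda$ with $\chi(\lambda)\ne0$, consider the scaled Schur complement

$$\chi(\lambda)\Big(A_{00}-\lambda I-V^T\big((\Sigma-\lambda I)^{-1}\otimes I\big)V\Big).$$

By (5.3) and the symmetry of $\Sigma$, it belongs to $\mathcal W$, with coefficients that are polynomials in $\lambda$ of degree at most six. By (4.2) and Lemma 4.2(a), it is similar to $\Delta(\lambda)\otimes I_n$, with $\Delta(\lambda)$ tridiagonal of order $m+1$.

The off-diagonal entries enter $\det\Delta(\lambda)$ only through their squares. This determinant is therefore a polynomial of degree at most $6(m+1)$. Away from the zeros of $\chi$, it vanishes exactly at the eigenvalues of $A$, so it is not the zero polynomial. Thus $A$ has at most $6(m+1)+5$ distinct eigenvalues. □

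### 5.3. The lower bound

THEOREM 5.4. *For every sufficiently large $\kappa$, there is a family of equations*

$$A_1XB_1+A_2XB_2+A_3XB_3=C$$

*with symmetric coefficients of size polynomial in $\kappa$, and with the following properties.*

1. *The operator is positive definite, with condition number at most $\kappa$.*
2. *The matrices $B_1,B_2,B_3,C$ are common to the family, $\operatorname{rank}C=1$, and $\operatorname{rank}X=O(\log^2\kappa)$.*
3. *Suppose that an algorithm, on every member of the family, makes at most $k$ queries and attains $\|\widetilde X-X\|_F\le\frac12\|X\|_F$ with probability at least $1/2$. Then*
$$k=\Omega(\kappa/\log^6\kappa).$$
*If all its queries are products, then $k=\Omega(\kappa/\log^4\kappa)$.*

*Proof.* Let $J$ be admissible, and let $E_i$ embed $\mathbb R^{\bar n}$ as block $i$ of $(\mathbb R^{\bar n})^6$. The unknown $X$ consists of 17 matrices placed side by side:

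$$X_0\qquad\text{and}\qquad X_{j,i}\quad(2\le j\le5,\ 1\le i\le5,\ i\ne j).$$

Each has $6\bar n$ rows, and its columns are indexed by $(w,t)$. Set

$$H_2=2\Theta_2+\frac2\delta\sum_{j=3}^5(j-1)\Theta_j,\qquad H_j=-\frac j\delta\Theta_j\quad(j=3,4,5).$$

With the notation $|V|_G^2=\operatorname{tr}(V^TGV)$, define

$$\begin{aligned}\Phi(X)={}&|X_0|_{G(0)}^2+\sum_{j,i}|X_{j,i}|_{G(i)}^2+\sum_j\Big|X_0+\sum_iX_{j,i}\Big|_Q^2\\&+\Big|\sum_jX_{j,1}H_j-E_1C_0\Big|_{G(0)}^2.\end{aligned} \tag{5.4}$$

*Three terms.* Write $\Phi(X)=\langle X,\mathcal A(X)\rangle-2\langle C,X\rangle+\Phi(0)$, with $\mathcal A$ self-adjoint. Each term of the quadratic part has the form

$$|XW|_G^2=\langle X,GXWW^T\rangle,$$

where $W$ does not depend on $J$ and $G\in\{G(0),\dots,G(5),Q\}$. By (5.2), $\mathcal A(X)=\sum_{i=1}^3A_iXB_i$, with symmetric $B_i$ that do not depend on $J$. The number of terms and all their factors are bounded, so $\|\mathcal A\|=O(1)$.

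The right-hand side is $C=G(0)E_1C_0W^T$, with $W$ taken from the last term, and has rank at most one. It does not depend on $J$, because $FD$ does not, and hence neither does $G(0)$.

*The solution.* By Lemma 5.2, the first line of (5.4) vanishes if and only if $X_0=E_0Z$ and $X_{j,i}=E_iZ_{j,i}$ for matrices $Z,Z_{j,i}$ with

$$F\Big(E_0Z+\sum_iE_iZ_{j,i}\Big)=0,\qquad j=2,\dots,5. \tag{5.5}$$

Fix $j$. Since there is no summand with $i=j$, row $j$ of (5.5) reads

$$jZ_{j,1}=(j-1)Z-\delta S_jZ. \tag{5.6}$$

The other three rows determine the remaining $Z_{j,i}$. Thus (5.5) is a linear system for the $Z_{j,i}$ whose matrix is a fixed invertible $4\times4$ matrix tensored with the identity.

Denote the resulting $X$ by $\mathcal L(Z)$. The linear map $\mathcal L$ has norm $O(1)$, and each of its 17 components is a left multiplication of $Z$. By (5.6) and $S_2=0$,

$$\sum_jZ_{j,1}H_j=\mathcal G(Z). \tag{5.7}$$

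It follows that $\Phi(\mathcal L(Z^*))=0$. As $\Phi\ge0$, the matrix $X^*=\mathcal L(Z^*)$ solves $\mathcal A(X^*)=C$. It is nonzero and has at most $17(m+1)$ nonzero columns, all of which belong to $w^*$.

*The condition number.* For arbitrary $X$, put $\phi^2=\langle X,\mathcal A(X)\rangle$ and $Z=E_0^TX_0$. By Lemma 5.2, the parts of $X_0$ outside block $0$ and of $X_{j,i}$ outside block $i$ have Frobenius norm $O(\phi)$. The remaining parts therefore satisfy (5.5) with a residual of norm $O(\phi)$. Hence

$$\|X-\mathcal L(Z)\|_F=O(\phi).$$

The quadratic part of the last term of (5.4), together with (5.7) and Lemma 5.2, now gives $\|\mathcal G(Z)\|_F=O(\phi)$. By Lemma 5.1,

$$\|X\|_F=O(\|Z\|_F+\phi)=O(m\sqrt N\,\phi).$$

Thus $\mathcal A$ is positive definite, with condition number at most $c_02^pp^4$ for an absolute constant $c_0$. In particular, $C\ne0$.

Choose the largest $p$ with $c_02^pp^4\le\kappa$. Then

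$$m=O(\log^2\kappa),\qquad N=\Omega(\kappa/\log^4\kappa),$$

and the first two properties follow.

*The number of queries.* Group the columns of $\widetilde X$ by sample. If the relative error is at most $1/2$, then the group of largest Frobenius norm identifies $w^*$, as in the proof of Theorem 4.3.

Queries involving the $B_i$ need no access to $J$. By Lemma 5.3, the algorithm can be simulated with $O(mk)$ products with each $J_i$ and $J_i^T$, or with $O(k)$ if it uses products only. Tuples that are not admissible are handled as before. By Theorem 3.1, this number must exceed $T=\Omega(N)$. □

By Lemma 2.1, every equation in this family can be solved to the same accuracy with $O(\kappa\log^3\kappa)$ products. The exponent of $\kappa$ in Theorem 5.4 is therefore optimal.

The individual coefficients $A_i,B_i$ need not be semidefinite. However, (5.4) also writes $\mathcal A$ as a sum of seven Kronecker products of positive semidefinite matrices, whose left factors lie in the span of $A_1,A_2,A_3$. The lower bound thus holds for seven semidefinite terms as well.

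### 5.4. Iterations versus ranks

COROLLARY 5.5. *Suppose that an iterative method solves every equation from Theorem 5.4 to relative Frobenius error $1/2$, with probability at least $1/2$, in at most $k$ iterations. Suppose also that it accesses the coefficients only by applying the operator and a preconditioner to factored matrices, of total rank at most $R$ per iteration, at a cost of at most $s$ queries per rank-one term. Then*

$$k\,R\,s=\Omega(\kappa/\log^6\kappa).$$

*In particular, if $k=O(\sqrt\kappa\log\kappa)$, then $Rs=\Omega(\sqrt\kappa/\log^7\kappa)$.*

*Proof.* The method makes at most $kRs$ queries. □

CG without truncation attains this accuracy in $O(\sqrt\kappa\log\kappa)$ iterations. Any truncated variant that keeps this bound, with $s$ polylogarithmic in $\kappa$, must therefore handle ranks of nearly $\sqrt\kappa$ on an equation whose solution has rank $O(\log^2\kappa)$.

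## 6. Conclusions and future work

For positive definite three-term equations with solutions of rank $O(\log^2\kappa)$, the worst-case query complexity is linear in $\kappa$, up to logarithmic factors. Within the model (2.1), no truncation rule, randomization or preconditioner recovers the square root, and a simple greedy method attains the optimal exponent.

The hard equations are built from dense random matrices and do not come from a PDE discretization. Our results thus show that a proof of fast convergence at low rank needs more than a bound on the condition number and on the rank of the solution. They do not exclude such a proof for particular applications.

Two questions remain open. First, we have not shown that the factor $r$ in Lemma 2.1 is needed together with the factor $\kappa$. Second, our argument does not cover three terms whose six coefficients are all positive semidefinite, or generalized Lyapunov equations $AX+XA-\sum_iN_iXN_i^T=BB^T$. The additional positivity in these classes might permit acceleration.
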